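# Limits of Boundary Bias Reduction by Twicing in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much twicing can gain when the smoother is chosen freely and the error is measured uniformly up to the boundary. A smoother is called *averaging* if its weights do not depend on the responses, are nonnegative and sum to at most one. Let the design density be bounded above and away from zero on a compact smooth domain with corners in $\mathbb R^d$, and let $J$ be the largest number of faces meeting at a point. For a fixed number $k$ of passes of the best averaging smoother, the largest pointwise mean squared error over a Hölder ball of order $s$ has exact order
$$n^{-2/(2+D)},\qquad D=\frac{J}{\min(s,k)}+\frac{d-J}{\min(s,2k)}.$$
On a bounded Lipschitz domain, the rate is determined by the smallest caps cut off by quadrics, up to a loss in the exponent that vanishes as $s\to\infty$. Local linear smoothing has no such ceiling on an interval: for each $s$, two passes with suitable nonnegative, location-dependent kernel weights attain $n^{-2s/(2s+1)}$.

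## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \mathrm{Var}(\varepsilon\mid X)=\sigma^2>0 .$$
The covariate takes values in the closure $\Omega$ of a bounded Lipschitz domain in $\mathbb R^d$. Its density $f$ is bounded above and away from zero on $\Omega$, and need not be smooth.

A *smoother* is a map $Sg(x)=\sum_i w_{x,i}\,g(X_i)$, $x\in\Omega$, whose weights are arbitrary functions of $x$ and the design. It is *averaging* if $w_{x,i}\ge0$ and $\sum_iw_{x,i}\le1$. Examples are nearest neighbour and partition estimators, and Nadaraya-Watson estimators whose nonnegative kernel and bandwidth may vary with $x$. The $k$-pass estimator is obtained as follows.

Step 1: Put $\widetilde m_1(x)=\sum_i w_{x,i}Y_i$.

Step 2: For $j=1,\dots,k-1$, put $\widetilde m_{j+1}(x)=\widetilde m_j(x)+\sum_iw_{x,i}\{Y_i-\widetilde m_j(X_i)\}$.

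The case $k=2$ is the twicing of Tukey (1977) and Stuetzle and Mittal (1979). General $k$ is the $L_2$ boosting of Bühlmann and Yu (2003), studied for kernel smoothers by Di Marzio and Taylor (2008) and Cornillon, Hengartner and Matzner-Løber (2008). Park, Lee and Ha (2009) showed that, for $d=1$ and sufficiently smooth $f$, $\lfloor s/2\rfloor+1$ Nadaraya-Watson passes give the optimal rate for smoothness $s\ge2$ on interior subintervals. In approximation theory, $k$ passes of the Bernstein operator of degree $N$ are known to give error $O(N^{-k})$ for smooth functions; see Micchelli (1973), Gonska and Zhou (1994) and Guan (2009).

Jo (1997) raised the question of what twicing does at the boundary, and stated bias orders $h^2$ for Nadaraya-Watson and $h^4$ for local linear smoothing. We show in Section 2 that these statements do not hold in general for symmetric kernels. For local polynomials, the underlying mismatch of boundary constants also appears in the bootstrap analysis of Cavaliere, Gonçalves, Nielsen and Zanelli (2025). This leaves the question whether other weights can reach the two orders, or exceed them.

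Theorem 1 gives the exact uniform rate of the best averaging smoother on smooth domains with corners, for every fixed $k$ and $s$. Each pass can exploit two derivatives along the boundary but only one across it. On an interval, the rate $n^{-4/5}$ corresponding to Jo's $h^2$ is therefore attainable with two passes when $s\ge2$, and no averaging smoother improves on it with two passes. Theorem 2 treats Lipschitz domains. Theorem 3 shows that on an interval Jo's $h^4$ can be replaced by any power of $h$, if the kernel may vary with location.

For one pass, the limitations of nonnegative weights are classical (Korovkin, 1960). For $k\ge2$ the final weights may have both signs, and we know of no earlier risk bound covering all averaging smoothers. Our lower bounds rest on a discrete Landau-Kolmogorov inequality. The use of such inequalities for contractions goes back to Kallman and Rota (1970).

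## 2. Best attainable MSE of twicing estimators

We first examine the estimators of Jo (1997). Let $\Omega=[0,1]$, let $f$ be continuous at $0$, and let $h\to0$, $nh\to\infty$. Take a symmetric probability density $K$ of bounded variation, supported on $[-1,1]$, and put $a_l(t)=\int_{-t}^1u^lK(u)du$.

For $m(x)=x$, the Nadaraya-Watson bias at $x=th$ is $hb(t)+o_p(h)$ uniformly in $0\le t\le1$, where $b=a_1/a_0$. Twicing subtracts from the bias its own smooth, so the bias of $\widetilde m_2(0)$ is
$$h\Big\{b(0)-2\int_0^1K(t)b(t)dt\Big\}+o_p(h).$$
Since $a_1$ is nonincreasing, $a_0'=K$ and $a_0(0)=1/2$, the factor in braces is at least $(1-\log2)\,b(0)>0$.

For local linear smoothing with the uniform kernel and $m(x)=x^2$, the initial bias at $th$ is $h^2(-1+4t-t^2)/6+o_p(h^2)$. The least squares line for $(-1+4t-t^2)/6$ on $[0,1]$ has intercept $-5/36$, so twicing leaves the bias $-h^2/36+o_p(h^2)$ at $0$. In both cases the initial bias varies on the scale $h$, whereas the expansions in Jo (1997) treat it as slowly varying.

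We now allow general weights. For $t>0$, let $\|g\|_t$ be the Hölder norm on $\mathbb R^d$: the sum of the supremum norms of the derivatives up to order $r=\lceil t\rceil-1$ and the $(t-r)$-Hölder seminorms of those of order $r$. Let $\|g\|_0$ be the supremum norm. With MSE taken conditionally on the design, define
$$R(S)=\sup_{\|m\|_s\le1}\ \sup_{x\in\Omega}\ \mathrm{MSE}(\widetilde m_k(x)),\qquad R_n=\inf_{S\text{ averaging}}R(S).$$
Both $k\ge1$ and $s>0$ are fixed. Positive constants $c,C$ may depend on $k,s,\sigma,\Omega$ and the bounds on $f$.

The estimator $\widetilde m_k$ is given by the smoother
$$T=I-(I-S)^k=\sum_{j=1}^k(-1)^{j-1}\binom kj S^j .$$
Writing $t_{x,i}$ for its weights, we have
$$\mathrm{MSE}(\widetilde m_k(x))=\{(I-S)^km(x)\}^2+\sigma^2\sum_it_{x,i}^2. \tag{2.1}$$
If $S$ is averaging with all weights at most $b$, then so is every $S^j$, $j\geq1$. Hence
$$\sum_it_{x,i}^2\le4^kb. \tag{2.2}$$

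For a fixed Vapnik-Chervonenkis class of sets, the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Section 5.1) imply that, with probability tending to one,
$$\tfrac12nP(X\in A)-C\log n\le\#\{i:X_i\in A\}\le2nP(X\in A)+C\log n \tag{2.3}$$
for all $A$ in the class. We apply this to sublevel sets of quadratic polynomials and to axis-parallel boxes in finitely many coordinate systems. All arguments below take place on this event, with $n$ large.

**Lemma 1.** *Let $S$ be averaging and $0<\delta\le1$. Suppose that $g:\Omega\to[0,1]$ satisfies $g(z)=0$ and $\sup_\Omega|(I-S)^kg|\le\delta^k$. Then*
$$\sum_i|t_{z,i}|\,g(X_i)\le C_k\delta ,$$
*where $C_k\ge1$ depends only on $k$.*

**Proof.** Put $u_j=S^jg(z)$ for $j\ge0$. Then $u_0=0$ and $0\le u_j\le1$. Since $S$ does not increase the supremum norm, the forward differences satisfy
$$|\Delta^ku_j|=|S^j(S-I)^kg(z)|\le\delta^k.$$
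Let $p$ be the polynomial of degree at most $k-1$ interpolating $u_0,\dots,u_{k-1}$. Newton's formula gives
$$|u_j-p(j)|=\Big|\sum_{l=0}^{j-k}\binom{j-1-l}{k-1}\Delta^ku_l\Big|\le(j\delta)^k .$$
With $N=\lceil1/\delta\rceil$, the polynomial $y\mapsto p(Ny)$ is therefore bounded by $1+(2k)^k$ at $y=0,\dots,k-1$. Its coefficients are thus bounded in terms of $k$, and its constant term is zero. Evaluation at $y=j/N$ gives $|p(j)|\le C\delta$, and hence $u_j\le C\delta$, for $j\le k$. Finally, $\sum_i|t_{z,i}|g(X_i)\le\sum_{j=1}^k\binom kju_j$. ∎

The next lemma removes the effect of the design density. It is a form of the linear calibration of Deville and Särndal (1992).

**Lemma 2.** *For each $r$ there is an integer $M=M(r,d)$ with the following property. Divide each side of a box $B$ into $M$ equal parts, and suppose that each resulting cell contains at least $N\ge1$ of the points $y_i$. Then there are weights $0\le q_i\le2/N$, vanishing for $y_i\notin B$, such that $\sum_iq_ip(y_i)=|B|^{-1}\int_Bp$ for all polynomials $p$ of degree at most $r$.*

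**Proof.** Rescale $B$ to the unit cube. Let $q_i^0$ share mass $M^{-d}$ equally among the points in each cell, and let the vector $P$ list an orthonormal basis of the polynomials of degree at most $r$. As $M\to\infty$,
$$G=\sum_iq_i^0P(y_i)P(y_i)^{\mathsf T}\to I,\qquad e=\int_BP-\sum_iq_i^0P(y_i)\to0,$$
uniformly in the positions of the points. The weights $q_i=q_i^0\{1+P(y_i)^{\mathsf T}G^{-1}e\}$ integrate $P$ exactly. For large $M$ the factor in braces lies in $[0,2]$. ∎

By (2.3), these *quadrature weights* exist simultaneously for all axis-parallel boxes $B\subset\Omega$ with $n|B|\ge\log^2n$, and satisfy $q_i\le C/(n|B|)$. The same holds for boxes within a fixed compact part of a smooth coordinate chart.

We call $\Omega$ a *smooth domain with corners* if each $z\in\Omega$ has a neighbourhood $U$ and a $C^\infty$ diffeomorphism $\psi:U\to(-3,3)^d$ such that
$$\psi(z)=0,\qquad\psi(U\cap\Omega)=\{y\in(-3,3)^d:y_1,\dots,y_j\ge0\}$$
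for some $j=j(z)\in\{0,\dots,d\}$. Put $J=\max_zj(z)\ge1$. Thus $J=1$ for a smooth boundary, $J=2$ for a solid cylinder and $J=d$ for a cube.

**Theorem 1.** *Let $\Omega$ be a smooth domain with corners. Put $\alpha=\min(s,k)$, $\beta=\min(s,2k)$ and $D=J/\alpha+(d-J)/\beta$. With probability tending to one,*
$$c\,n^{-2/(2+D)}\le R_n\le C\,n^{-2/(2+D)} .$$

**Proof.** Let $\rho=n^{-1/(2+D)}$, so that $n\rho^D=\rho^{-2}$.

(i) Lower bound

Take $z$ with $j(z)=J$ and write $y=\psi(x)$ in its chart. Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. Define
$$g(x)=a\{\chi(y)(y_1+\dots+y_J+|y|^2)+1-\chi(y)\},\qquad\varphi(x)=\chi(\rho^{-1/s}y),$$
with $g=a$ and $\varphi=0$ outside $U$. A small constant $a\in(0,1]$ ensures $\|g\|_s\le1$ and $\|a\rho\varphi\|_s\le1$. In particular, $0\le g\le1$ on $\Omega$ and $g(z)=0$.

Let $S$ be averaging. We may assume $R(S)\le(a\rho/2)^2$, since otherwise the bound holds. Taking $m=a\rho\varphi$ in (2.1) gives $T\varphi(z)\ge1/2$. So the design points with $\varphi>0$ carry total absolute weight $\sum|t_{z,i}|$ at least $1/2$.

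Taking $m=g$ allows Lemma 1 with $\delta=\rho^{1/k}$. So the points with $g>4C_k\rho^{1/k}$ carry absolute weight at most $1/4$. Consequently the set
$$A=\{x\in\Omega:\varphi(x)>0,\ g(x)\le4C_k\rho^{1/k}\}$$
carries absolute weight at least $1/4$. On $A$,
$$\begin{aligned}0\le y_l&\le C\min(\rho^{1/s},\rho^{1/k})=C\rho^{1/\alpha},&&l\le J,\\ |y_l|&\le C\min(\rho^{1/s},\rho^{1/(2k)})=C\rho^{1/\beta},&&l>J.\end{aligned}$$
By (2.3), $A$ contains at most $Cn\rho^D=C\rho^{-2}$ design points. The Cauchy-Schwarz inequality gives $\sum_it_{z,i}^2\ge c\rho^2$, and hence $R(S)\ge c\rho^2$.

(ii) Construction and variance

Choose finitely many charts $\psi_\nu$, with indices $j_\nu\le J$, such that the sets $\psi_\nu^{-1}((-1,1)^d)$ cover $\Omega$. Choose smooth $\theta_\nu\ge0$, compactly supported in these sets, with $\sum_\nu\theta_\nu=1$ on $\Omega$. Put
$$h_1=\rho^{1/\alpha},\qquad h_2=\rho^{1/\beta},\qquad B_\nu=[0,h_1]^{j_\nu}\times[-h_2,h_2]^{d-j_\nu}.$$
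Since $h_1\le h_2$, we have $|B_\nu|\ge\rho^D$.

If $x\in\Omega$ and $\theta_\nu(x)>0$, the box $\psi_\nu(x)+B_\nu$ lies in $[-2,2]^d$ and in the image of $\Omega$. Let $q_{\nu,x,i}$ be its quadrature weights of degree $2k$ at the points $\psi_\nu(X_i)$, and set
$$w_{x,i}=\sum_\nu\theta_\nu(x)\,q_{\nu,x,i}.$$
These weights are nonnegative, sum to one and are at most $C/(n\rho^D)=C\rho^2$. By (2.2), the variance is $O(\rho^2)$ uniformly on $\Omega$.

(iii) Approximation of bias

For a function $g$ on $\mathbb R^d$, let $g_\nu$ be $g\circ\psi_\nu^{-1}$ multiplied by a fixed smooth cutoff that equals one on $[-2,2]^d$ and has compact support in $(-3,3)^d$. Then $\|g_\nu\|_t\le C\|g\|_t$. With $\xi_\nu$ uniform on $B_\nu$, define on $\mathbb R^d$
$$Qg(x)=g(x)+\sum_\nu\theta_\nu(x)\{Eg_\nu(\psi_\nu(x)+\xi_\nu)-g_\nu(\psi_\nu(x))\}.$$
This operator is bounded in each Hölder norm, uniformly in $n$.

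Write $\xi_\nu=\xi'+\xi''$, where $\xi'$ keeps the first $j_\nu$ coordinates and $\xi''$ the others. Since $\xi''$ is symmetric and independent of $\xi'$, any bounded function $G$ satisfies
$$\begin{aligned}EG(y+\xi_\nu)-G(y)={}&E\{G(y+\xi')-G(y)\}\\&+\tfrac12E\{G(y+\xi'+\xi'')-2G(y+\xi')+G(y+\xi'-\xi'')\}.\end{aligned}$$
We use the standard estimate
$$\|G(\cdot+u)-G\|_t\le C|u|^\gamma\|G\|_{t+\gamma},\qquad t\ge0,\quad0<\gamma\le1.$$
Apply it once to the first difference with $\gamma=\alpha/k$, and twice to the second difference with $\gamma=\beta/(2k)$. As $h_1^{\alpha/k}=h_2^{\beta/k}=\rho^{1/k}$ and $\alpha\le\beta$, we obtain
$$\|(I-Q)g\|_t\le C\rho^{1/k}\|g\|_{t+\beta/k}.$$
Using this $k$ times gives
$$\|(I-Q)^km\|_0\le C\rho\|m\|_\beta. \tag{2.4}$$

For $x\in\Omega$, the value $Qg(x)$ is a mixture of box averages, and $Sg(x)$ is the same mixture of their quadratures. The boxes have diameter $O(h_2)$, so Taylor's theorem yields
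$$\sup_\Omega|(Q-S)g|\le Ch_2^\beta\|g\|_\beta=C\rho\|g\|_\beta. \tag{2.5}$$
On $\Omega$ we have
$$(I-S)^km=(I-Q)^km+\sum_{j=0}^{k-1}(I-S)^{k-1-j}(Q-S)(I-Q)^jm .$$
Here $\|(I-Q)^jm\|_\beta\le C\|m\|_s$, and $I-S$ at most doubles the supremum on $\Omega$. By (2.4) and (2.5), the bias is $O(\rho)$ uniformly. ∎

On a general domain, the role of $J$ is played by a cap volume. Let $\mathcal G$ be the set of polynomials $g$ of degree at most two with $\min_\Omega g=0$ and $\max_\Omega g\le1$. Put
$$v(\delta)=\inf_{g\in\mathcal G}\mathrm{vol}\{x\in\Omega:g(x)\le\delta\},\qquad\delta_n=\sup\{\delta\in(0,1]:n\delta^{2k}v(\delta)\le1\}.$$
Minimal volumes of caps cut off by hyperplanes are a familiar tool in convex geometry (Bárány and Larman, 1988).

Since $\Omega$ is Lipschitz, each ball of radius $\ell\le1$ centred in $\Omega$ contains an axis-parallel cube of side $c\ell$ lying in $\Omega$. The members of $\mathcal G$ have uniformly bounded coefficients, so $c\delta^d\le v(\delta)\le C$ for $\delta\le1$. Hence
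$$cn^{-1/(2k)}\le\delta_n\le Cn^{-1/(2k+d)}. \tag{2.6}$$

**Theorem 2.** *Let $\Omega$ be the closure of a bounded Lipschitz domain. For each $s>0$, with probability tending to one,*
$$R_n\ge c\,\delta_n^{2k}.$$
*If $s>k(d+2)$, then with probability tending to one also*
$$R_n\le C\,\delta_n^{2k\{1-k(d+2)/s\}} .$$

**Proof.**

(i) Lower bound

Choose $g\in\mathcal G$ whose cap $\{g\le\delta_n/2\}$ has volume at most $2v(\delta_n/2)$, and choose $z\in\Omega$ with $g(z)=0$. By the definition of $\delta_n$, (2.3) and (2.6), this cap contains at most $C\delta_n^{-2k}$ design points.

There is a constant $a>0$, independent of $g$, such that $ag$ and the constant $a$ agree on $\Omega$ with functions in the Hölder ball. Put $\delta=\delta_n/(8C_k)$, and let $S$ be averaging with $R(S)\le a^2\delta^{2k}$. The constant function gives $\sum_it_{z,i}\ge1/2$. By Lemma 1, the points outside the cap carry absolute weight at most $1/4$. The cap thus carries at least $1/4$, and $\sum_it_{z,i}^2\ge c\delta_n^{2k}$.

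(ii) Two auxiliary smoothers

Now put $\delta=2\delta_n$. Then $nv(\delta)>\delta^{-2k}$, so every cap $\{g\le\delta\}$ with $g\in\mathcal G$ contains at least $N=c\delta^{-2k}$ design points. Let $W$ be the set of probability vectors in $\mathbb R^n$ with entries at most $1/N$. Let $\mathcal P$ be the set of polynomials of degree at most two with $|g|\le1/2$ on $\Omega$. Both sets are compact and convex.

Fix $x\in\Omega$. For $g\in\mathcal P$, equal weights on the cap of $g-\min_\Omega g$ form a vector $a\in W$ with
$$\sum_ia_ig(X_i)-g(x)\le\delta .$$
By the minimax theorem for bi-affine functions on compact convex sets, one vector $a_x\in W$ satisfies this for all $g\in\mathcal P$. Since $\mathcal P=-\mathcal P$, we get $|\sum_ia_{x,i}(X_i-x)|\le C\delta$ and $\sum_ia_{x,i}|X_i-x|^2\le C\delta$. The smoother $A$ with weights $a_{x,i}$ therefore satisfies
$$\sup_\Omega|(I-A)g|\le C\delta\|g\|_2 \tag{2.7}$$
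for every $g$ with finite Hölder norm $\|g\|_2$.

Next put $\ell=\delta^{k/s}$ and $r=\lceil s\rceil$. By (2.6), $n\ell^d\ge n\delta\ge c\sqrt n$. Take a smooth partition of unity $\theta(x/\ell-\nu)$, $\nu\in\mathbb Z^d$, with $\theta$ compactly supported, and keep the members whose supports meet $\Omega$. For each of them choose a cube $B_\nu\subset\Omega$ of side $c\ell$ within distance $C\ell$ of $\ell\nu$.

Let $q_{\nu,i}$ be quadrature weights of degree $2r$ on $B_\nu$. Let $P_\nu$ list an orthonormal basis of the polynomials of degree at most $r$ for the uniform distribution on $B_\nu$. Define
$$H_i(x)=\sum_\nu\theta(x/\ell-\nu)\,q_{\nu,i}\,P_\nu(x)^{\mathsf T}P_\nu(X_i),\qquad Hg=\sum_ig(X_i)H_i .$$
On $\Omega$, the smoother $H$ reproduces polynomials of degree $r$, uses only points within distance $C\ell$, and satisfies $\sum_i|H_i|\le C$. Taylor's theorem and scaling give
$$\sup_\Omega|(I-H)m|\le C\ell^s\|m\|_s,\qquad\|H_i\|_2\le\frac{C}{n\ell^{d+2}}. \tag{2.8}$$

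(iii) Restoring nonnegativity

The smoother $(I-A)H$ has weights $(I-A)H_i(x)$, which sum to zero. By (2.7) and (2.8), each is at most $\lambda/n$ in absolute value, where
$$\lambda=C\delta\ell^{-d-2}=C\delta^{1-k(d+2)/s}\to0 .$$
Let $\Pi g=n^{-1}\sum_ig(X_i)$ and define
$$S=(1-\lambda)\{A+(I-A)H\}+\lambda\Pi .$$
Its weights are nonnegative, sum to one and are at most $1/N+2/n\le3/N$. By (2.2), the variance of $\widetilde m_k$ is $O(\delta^{2k})$.

For the bias, note that
$$I-S=\lambda(I-\Pi)+(1-\lambda)(I-A)(I-H).$$
With $m_0=m-\Pi m$, this gives $(I-S)m=(I-S)m_0=\lambda m_0+e$, where $\sup_\Omega|e|\le C\ell^s=C\delta^k$. By induction, $(I-S)^km=\lambda^km_0+O(\delta^k)$ uniformly on $\Omega$. Hence $R(S)\le C\lambda^{2k}$. ∎

We turn to local linear smoothing on $[0,1]$. Given kernel weights $\kappa_{x,i}\ge0$, at least two of them positive, $Sg(x)$ is the value at $x$ of the line minimizing $\sum_i\kappa_{x,i}\{g(X_i)-a-bX_i\}^2$.

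**Theorem 3.** *Let $\Omega=[0,1]$, $s>0$ and $h=1/\lceil n^{1/(2s+1)}\rceil$. With probability tending to one there are kernel weights $\kappa_{x,i}\ge0$, depending on $s$, $x$ and the design and vanishing for $|X_i-x|>h$, such that the twiced local linear estimator satisfies*
$$\sup_{\|m\|_s\le1}\ \sup_{0\le x\le1}\mathrm{MSE}(\widetilde m_2(x))\le C\Big(h^{2s}+\frac1{nh}\Big)\le C'n^{-2s/(2s+1)} .$$

**Proof.** Suppose that weights $w_i$, at least two of them nonzero, reproduce linear functions at $x$. Suppose also that, for some $z\ne x$ which is not a design point, they are nonnegative on the side of $z$ containing $x$ and nonpositive on the other side. Then they are the local linear weights for $\kappa_i=|w_i|/|z-X_i|$. Indeed, $w_i=\mathrm{sgn}(z-x)\kappa_i(z-X_i)$, and the local linear weights are the only ones of the form $\kappa_i(a+bX_i)$ that reproduce linear functions. It therefore suffices to construct weights with this sign pattern.

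(i) Prescribing the initial error

We work first on one block, rescaled to $[0,1]$. Let $r=\max(2,\lceil s\rceil)$, let $p$ range over the polynomials of degree at most $r$, and write $\langle g\rangle_U$ for the average of $g$ over an interval $U$. Divide $[0,1/4]$ into equal intervals $U_1,\dots,U_r$.

For $z\in\{1/3,2/3\}$, the functionals
$$\langle p\rangle_{U_1},\ \dots,\ \langle p\rangle_{U_r},\ p(z) \tag{2.9}$$
are linearly independent, because a polynomial annihilated by all of them has $r+1$ zeros. Put $d_{z,l}(p)=p(z)-\langle p\rangle_{U_l}$ and
$$L_{z,j}=c_{z,j}\Big(d_{z,j}+\sum_{l=1}^rd_{z,l}\Big),\qquad j=1,\dots,r,$$
where $c_{z,j}\ge1/(r+1)$ is chosen so that $L_{z,j}(p)=1$ for $p(y)=y$. For each $z$, the $L_{z,j}$ are also linearly independent.

For $0<\eta<1/\{12(r+1)\}$, define the intervals $V^\pm_{z,j}=z\pm(j\eta,(j+1)\eta)$. Let $\tau(x)=j$ on these intervals and $\tau(x)=1$ elsewhere. Let $z(x)=2/3$ for $x\le1/2$ and $z(x)=1/3$ otherwise, so that $|x-z(x)|\ge1/6$. With $z=z(x)$, set
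$$e_p(x)=p(x)-p(z)-(x-z)L_{z,\tau(x)}(p).$$
The function $e_p$ vanishes when $p$ is linear. It is a polynomial of degree at most $r$ on each $U_l$ and each $V^\pm_{z,j}$.

We seek functionals $F_x$ that make the error $e_p$ on $p$ and reproduce this error exactly:
$$F_x(p)=p(x)-e_p(x),\qquad F_x(e_p)=e_p(x)\qquad\text{for all }p. \tag{2.10}$$

(ii) Solving for the weights

Fix $x$ and let $z=z(x)$. Of the two intervals $V^\pm_{z,j}$, call $V_j$ the one on the side of $z$ containing $x$, and call the other $V_j'$. For a constant $M$ to be chosen, take
$$F_x(g)=\sum_{l=1}^ru_l\langle g\rangle_{U_l}+\sum_{j=1}^r\{(M+a_j)\langle g\rangle_{V_j}-M\langle g\rangle_{V_j'}\}.$$
Then (2.10) consists of $(r+1)+(r-1)=2r$ linear equations in the $2r$ unknowns $u_l,a_j$.

Put $z'=1-z$. Up to errors $O(\eta)$, the averages of $p$ over $V_j$ and $V_j'$ equal $p(z)$, and those of $e_p$ equal
$$p(z)-p(z')-(z-z')L_{z',j}(p).$$
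Substitute these values, keeping the right sides of (2.10). The constant $M$ cancels, and we obtain a reduced system whose matrix depends only on $z$.

This matrix is nonsingular. In the homogeneous system, the first group of equations gives $u=0$ and $\sum_ja_j=0$, by the independence of (2.9). The second group then gives $\sum_ja_jL_{z',j}=0$, so $a=0$.

The right sides are bounded uniformly in $x$ and $\eta$. We may thus fix $M$ so that every solution of the reduced system has $|a_j|\le M-1$. Comparing coefficients of the functionals (2.9) shows that its $u_l$ have the sign of $z-x$ and satisfy $|u_l|\ge1/\{6(r+1)\}$.

With $M$ fixed, the exact system is an $O(\eta)$ perturbation of the reduced one, uniformly in $x$. For a small fixed $\eta$ it therefore has uniformly bounded solutions with $M+a_j>0$ and $\mathrm{sgn}\,u_l=\mathrm{sgn}(z-x)$. As all $U_l$ lie to the left of $z$, this is the required sign pattern.

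(iii) Bias and variance

Partition $\Omega$ into blocks of length $h$, and use the construction within each block. Replace every interval average by its quadrature of degree $r$. Almost surely no design point is an endpoint of these intervals or one of the points $z$. The replacement preserves the signs and (2.10), so the resulting smoother $S$ is local linear.

On each block, $(I-S)p=e_p$ and $(I-S)e_p=0$. Thus $T=2S-S^2$ reproduces polynomials of degree $r$. The weights of $S$, and hence those of $T$, are confined to the block of $x$, have bounded absolute sum, and are each $O(1/(nh))$. The bias is therefore $O(h^s)$ by Taylor's theorem, and the variance is $O(1/(nh))$. ∎

## 3. Concluding Remarks

On a smooth domain with corners, Theorem 1 shows that $k$ passes of some averaging smoother attain Stone's (1980) optimal rate $n^{-2s/(2s+d)}$ uniformly if and only if $k\ge s$. This is about twice the number of passes that Park, Lee and Ha (2009) need in the interior of an interval. For $s\ge2k$ the rate saturates at $n^{-4k/(4k+d+J)}$. Relative to the optimal rate for smoothness $2k$, a smooth boundary thus adds one to the dimension, and the corner of a cube doubles it.

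No Lipschitz domain does better than a ball. Let $z\in\Omega$ maximize $|x|$ and put $g(x)=z\cdot(z-x)/(2|z|^2)$. Then $g\in\mathcal G$ and $|x-z|^2\le4|z|^2g(x)$ on $\Omega$, so $v(\delta)\le C\delta^{(d+1)/2}$. Theorem 2 gives
$$R_n\ge c\,n^{-4k/(4k+d+1)}$$
with probability tending to one, however large the fixed smoothness $s$ is.

The lower bounds also cover boosting with step lengths $\nu_1,\dots,\nu_k\in[0,1]$, for which $T=I-\prod_j(I-\nu_jS)$. For $\nu<1$, the operator
$$(I-S)(I-\nu S)^{-1}=I-(1-\nu)S(I-\nu S)^{-1}$$
has norm at most two for the supremum norm. Hence $\sup_\Omega|(I-S)^kg|\le2^k\sup_\Omega|(I-T)g|$. The coefficient of $S^j$ in $T$ is still at most $\binom kj$ in absolute value, so Lemma 1 and both lower bounds hold with new constants.

Our lower bounds require the same smoother in each pass, and they concern the largest MSE over $\Omega$. They do not say where that maximum occurs, and they give no bound for the integrated error. On general Lipschitz domains, the exact rate for finite $s$ remains open. Theorem 3 is an existence result whose constants may be very large.
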